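# How Large Is the Next Experiment? The Optimal Level of Experimentation in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moscarini and Smith show that in continuous time, an impatient decision maker with strictly convex information costs experiments more when his value is higher. I ask how much convexity this law needs in the discrete time model that motivates it, and what replaces it otherwise. There are two states, two actions, Gaussian signals and positive final payoffs. Costs have a fixed positive linear part and a convex part of arbitrary scale.

Let $\rho$ be the interest rate per period and $d$ the log-odds distance to the nearest stopping threshold. As $d^2/\rho\to\infty$, uniformly in the scale of convexity, the optimal experiment is asymptotically the smaller of the Moscarini–Smith level and $d^2/[2\log(d^2/\rho)]$. So as convexity fades, a U-shaped schedule becomes two-peaked, and then hill-shaped. The continuous time law fails next to the thresholds however short the period: with quadratic costs, the level drops there by more than 21 percent. With linear costs, the expected number of experiments is asymptotic to $\log^2(1/\rho)$.

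## 1. INTRODUCTION

Wald's statistician buys one observation at a time. Moscarini and Smith (1998, 2001), hereafter MS, make this decision maker (DM) impatient, and let him buy many observations per period at a strictly convex cost. Finding the discrete time problem intractable, they solve a continuous time counterpart. There the level of experimentation increases in the DM's value, and so is highest just before he acts. As convexity disappears, the level explodes, which they read as one huge initial experiment.

But the discrete time DM has a second reason for restraint. He must fix the size of an experiment before seeing any of its data, and observations taken after the evidence has become decisive are wasted. This force is absent in continuous time. Which of the two forces sets the size of an experiment?

I give three answers, for Gaussian signals, positive final payoffs, a positive marginal cost at zero, and a small interest rate $\rho$ per period.

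First, I find the optimal size to first order, uniformly over a family of costs that runs from the MS case to the linear one. At beliefs much farther than $\sqrt\rho$ from the thresholds, the two forces do not mix. Each prescribes a size, and the DM picks the smaller. This yields the exact amount of convexity that the MS law needs.

Second, I examine beliefs next to a threshold. The MS law equates the marginal cost of an experiment to its average cost, interest included. At a threshold, the ratio of the two is asymptotically between $1/2$ and $0.765$, for every cost function in the family. So the DM cuts back where the continuous time model has him peak.

Finally, I describe the explosion under linear costs. It consists of about $\log^2(1/\rho)$ experiments. The same methods give the rate at which the best $N$-stage test approaches Wald's: its excess risk is $\exp\{-(1+o(1))\sqrt{N/8}\}$.

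## 2. THREE NEIGHBORING LITERATURES

### 2.1 Optimal Experimentation

MS announce, as work in progress, that their solution is a limit of discrete time models. Proposition 2(a) proves one version of their claim, and Proposition 3 shows that the convergence of policies is not uniform. Later work enriches the continuous time control problem (Zhong (2022); Campbell, Gaitsgori and Groenewald (2025)) or derives diffusion approximations (Araman and Caldentey (2022)). My concern is the exactly optimal discrete time policy, including the cases where it has no diffusion counterpart.

### 2.2 Multistage Testing

Cressie and Morgan (1993) and Schmitz (1993) establish the existence and recursive form of optimal tests with variable batch sizes. Jennison and Turnbull (2006) compute such designs. Dyrssen and Ekström (2018) characterize the Wiener test with a fee per look as a fixed point; theirs is the model closest to my linear case. In the related detection problem, Bayraktar and Kravitz (2015) prove convergence as the number of looks grows.

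The closest asymptotic results are those of Lorden (1983) and Bartroff (2007). Bartroff also trades overshoot against a cost per stage, and also finds shrinking stages. In both papers sampling costs are linear and error probabilities vanish, so that drift carries the evidence to a distant threshold. Here the thresholds stay bounded, noise dominates near them, and costs may be convex. I know of no earlier asymptotic formula for the optimal batch size in this setting.

### 2.3 Discrete Time Corrections

Chernoff (1965) and Dupuis and Wang (2005) correct continuous time stopping thresholds for an exogenous step size. Here the step size is the control. Shrinking the step near a boundary is also a known device for simulating stopped diffusions (Dzougoutov et al. (2005)). My main proof borrows a standard strategy from elliptic regularity theory: rescale, pass to a limit, and show that the limit is constant.

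## 3. THE DISCRETE TIME MODEL

### 3.1 Primitives

**A. The Final Decision.** The state is $H$ or $L$. The DM's belief in $H$ is $p$, with log-odds $x=\log[p/(1-p)]$. I write functions of the belief in either variable. Two actions have expected payoffs that are affine in $p$ and cross once, inside $(0,1)$. Their maximum is $\pi$. As in Proposition 7 of MS (1998), I assume that $\pi>0$ on $[0,1]$.

**B. Experiments.** An experiment of size $s\ge0$ takes one period. Its log-likelihood ratio is normal, with variance $s$ and mean $\pm s/2$ in states $H,L$. So it advances by $s$ units the diffusion $X$ with generator

$$\mathcal L=\tfrac12\partial_x^2+\tfrac12\tanh(x/2)\,\partial_x=\tfrac12p^2(1-p)^2\partial_p^2 .$$

Write $P_su(x)=\mathbb E_x u(X_s)$.

**C. Costs.** The interest rate per period is $\rho\in(0,1]$. An experiment costs

$$C(s)=as+\rho\,\beta(s/h),$$

paid at the end of the period. Here $a>0$, and $\beta$ is strictly convex and $C^1$ on $[0,\infty)$, with $\beta(0)=\beta'(0)=0$ and $\beta(u)/u\to\infty$. I fix $\pi,a,\beta$ throughout, and vary $\rho$ and the scale $h\in(0,\infty]$.

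- The case $h=\rho$ is the short period version of MS. Periods have length $\rho$, the interest rate per unit time is one, and the level $n=s/\rho$ has flow cost $c(n)=an+\beta(n)$.
- The case $h=\infty$ is Wald's linear cost.
- With $\beta(u)=u^2$, the cost $as+bs^2$ corresponds to $h=\sqrt{\rho/b}$.

**D. The Objective.** The value $V$ is the bounded solution of

$$V=\max\Big\{\pi,\ \max_{s\ge0}\frac{P_sV-C(s)}{1+\rho}\Big\}.\tag{1}$$

The DM experiments on the interval $\mathcal E=\{V>\pi\}$, whose endpoints are the *thresholds*. Let $d(x)$ be the log-odds distance from $x$ to the complement of $\mathcal E$. An *optimal size* at $x\in\mathcal E$ is any maximizer in (1). I do not assume that it is unique.

### 3.2 Two Benchmarks

With continuous monitoring, cost $a$ per unit and no discounting, the value is Wald's $V_0$. It is $C^1$, it exceeds $\pi$ and solves $\mathcal LV_0=a$ on a bounded log-odds interval $\mathcal E_0$, and it equals $\pi$ elsewhere (Shiryaev (1978), §4.2). Let $d_0$ be the distance to the complement of $\mathcal E_0$, and $\tau$ the exit time of $X$ from $\mathcal E_0$.

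The MS rule equates the surplus $sC'(s)-C(s)$ to the interest $\rho V$. Let $f$ be the inverse of the increasing bijection $g(u)=u\beta'(u)-\beta(u)$ of $[0,\infty)$. The rule then reads

$$s=h\,f(V).\tag{2}$$

With flow cost $c(n)=an+\beta(n)$, the MS value $v\ge\pi$ is $C^1$, equals $\pi$ outside a bounded interval, and inside it solves

$$\mathcal Lv=a+\xi(v),\qquad \xi(w)=\min_{u>0}\,[w+\beta(u)]/u.\tag{3}$$

## 4. THE OPTIMAL SIZE OF AN EXPERIMENT

### 4.1 Two Competing Restraints

Rule (2) minimizes the average cost $[C(s)+\rho V]/s$ of information. This is right if every unit of an experiment is equally useful.

Intuitively, units stop being useful once the belief has crossed a threshold. An experiment of size $s$ crosses with chance roughly $e^{-d^2/2s}$. Ignoring logarithmic factors, the expected waste is $d^2e^{-d^2/2s}$. It overtakes a period's interest at the size

$$Z(x)=\frac{d(x)^2}{2\Lambda(x)},\qquad\text{where }\ \Lambda(x)=\log\frac{d(x)^2}{\rho}.$$

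When $\Lambda$ is large, the waste is negligible a little below $Z$ and prohibitive a little above. So $Z$ should act as a capacity constraint. Define

$$S(x)=\min\{\,h f(V(x)),\ Z(x)\,\}.\tag{4}$$

### 4.2 The Main Result

**Proposition 1 (The Optimal Size).** *For every $\eta>0$ there is $M$, depending only on $\eta,\pi,a,\beta$, with the following property. For all $\rho\in(0,1]$, all $h\in(0,\infty]$, and all $x$ with $d(x)^2\ge M\rho$, every optimal size $s$ at $x$ satisfies*

$$\Big|\frac{s}{S(x)}-1\Big|\le\eta .$$

*Proof Sketch:* The full proof is in Appendix A. Convergence of values would not suffice, because the maximand in (1) is nearly flat in $s$ and need not be concave. I instead study the curvature $\mathcal LV$. A second order condition in the *belief* shows that it is at least $a/(1+\rho)$ on $\mathcal E$. The excess is thus a positive measure, which I magnify at the scale of one experiment. In the limit, the same second order condition forces the excess to be constant. The gain from information is then linear up to the size $Z$, and the DM minimizes average cost subject to that bound. ∎

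### 4.3 How Much Convexity Does the MS Law Need?

Formula (4) involves the endogenous $V$ and $d$. Their limits give explicit schedules.

**Proposition 2 (Limit Schedules).** *Let $\rho\to0$, and let $s(x)$ be any optimal size at $x$.*

*(a) If $h=\rho$, then $V\to v$ uniformly, the thresholds converge to those of (3), and $s(x)/\rho\to f(v(x))$ locally uniformly between them.*

*(b) If $h/\rho\to\infty$, then $V\to V_0$ uniformly and the thresholds converge to Wald's. Suppose also that $h\log(1/\rho)\to\gamma\in[0,\infty]$. Then, locally uniformly on $\mathcal E_0$,*

$$\frac{s(x)}h\to f(V_0(x))\quad\text{if }\gamma=0,$$

$$s(x)\log\frac1\rho\to\min\Big\{\gamma f(V_0(x)),\ \frac{d_0(x)^2}2\Big\}\quad\text{if }\gamma>0 .$$

The proof is in Appendix B.1. In case (b), the MS law thus holds throughout $\mathcal E_0$ exactly when $h\log(1/\rho)\to0$. For the cost $as+bs^2$, this says that $b$ is much larger than $\rho\log^2(1/\rho)$.

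To see the shapes, take symmetric payoffs, so that $V_0$ rises and $d_0$ falls in $|x|$. The limit schedule is U-shaped for $\gamma=0$. It has two peaks for small $\gamma>0$. Once $\gamma f(V_0(0))\ge d_0(0)^2/2$, it is hill-shaped. MS contrast a static intuition for hill-shaped demand with a dynamic one for U-shaped demand. Both shapes arise in the dynamic model, and convexity selects between them.

### 4.4 Experimentation at the Thresholds

When $h=\rho$, Proposition 1 confirms the MS law outside a layer of width of order $\sqrt\rho$. One might expect the error in that layer to vanish with the period length. It does not. Put

$$\theta=\frac{1+\sqrt{2+\sqrt5}}{4}=0.7645\ldots$$

**Proposition 3 (The Final Cutback).** *Let $\rho\to0$ with $h\ge\rho$. Let $x\in\mathcal E$ vary so that $d(x)=o(\sqrt\rho)$, and let $s$ be optimal at $x$. Then every limit point of*

$$\frac{sC'(s)}{C(s)+\rho V(x)}$$

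*lies in $[1/2,\theta]$.*

The proof, in Appendix B.2, is by revealed preference. The experiment chosen at the threshold is also available at nearby beliefs, where its gain cannot exceed its cost plus interest. This bounds the curvature of $V$ nearby, and hence the gain from enlarging the experiment.

The ratio in Proposition 3 equals one under rule (2), and exceeds one for larger sizes. So for $h=\rho$, the level falls by a nonvanishing amount as the belief approaches either threshold.

For example, let $c(n)=an+n^2$, so that the MS level is $\sqrt V$. In the limit, $an+2n^2\le\theta(an+n^2+V)$, and hence

$$n\le\sqrt{\theta/(2-\theta)}\,\sqrt V<0.79\sqrt V .$$

This holds for every $a>0$ and all admissible payoffs.

## 5. IMPATIENCE WITHOUT CONVEXITY

### 5.1 Discounting

Now let $C(s)=as$, and let $T$ be the number of experiments. By Proposition 2, optimal sizes inside $\mathcal E_0$ are of order $1/\log(1/\rho)$. So they shrink with the period length, although the level $s/\rho$ explodes.

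**Proposition 4 (The Number of Experiments).** *Let $h=\infty$, fix a prior $x\in\mathcal E_0$, and let $\rho\to0$. Under an optimal policy,*

$$\mathbb E\,T\sim\log^2(1/\rho),\qquad V_0(x)-V(x)\sim\rho\log^2(1/\rho)\ \mathbb E_x\pi(X_\tau).$$

To first order, the expected number of experiments is independent of the payoffs, the price of information and the prior.

### 5.2 Deadlines

Impatience may instead take the form of a limit on the number of stages. Drop discounting. Define the *regret* of a policy with sizes $s_k$ and beliefs $x_k$ as its excess Bayes risk over Wald's test:

$$R=V_0(x)-\mathbb E\Big[\pi(x_T)-a\sum_{k<T}s_k\Big].$$

**Proposition 5 (The Best $N$-Stage Test).** *Fix a prior $x\in\mathcal E_0$ and let $N\to\infty$.*

*(a) The infimum of regret subject to $\mathbb ET\le N$ is $\exp\{-(1+o(1))\sqrt N\}$.*

*(b) The infimum of regret subject to $T\le N$ is $\exp\{-(1+o(1))\sqrt{N/8}\}$.*

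For the same small regret, a firm deadline thus needs eight times as many stages as an average one. The factor comes from the constant in Hardy's inequality. Both propositions are proved in Appendix C.

## 6. CONCLUSION

**Summary.** Convex costs and the risk of overshooting both restrain an impatient experimenter. When interest per period is small and the belief is not too near a threshold, the tighter restraint alone sets the size of his experiment. The MS law survives with very little convexity, but it fails next to the thresholds.

**Robustness.** The proofs use Gaussian signals, $a>0$ and $\pi>0$. They cover a safe action with a positive payoff, but not the zero abandonment payoff of the MS research example. The results are asymptotic, and since they involve logarithms, convergence may be slow. I do not claim that $\theta$ is the best constant.

**An Open Question.** Propositions 1 and 3 describe the two edges of the layer where $d$ is of order $\sqrt\rho$. The shape of the schedule inside that layer remains to be found.

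# APPENDICES

## A. THE OPTIMAL SIZE

Below, $K$ denotes a large constant that depends only on $\pi,a,\beta$ and may change from line to line. A constant $K_\eta$ may also depend on $\eta$. Let $\varphi_t$ be the $N(0,t)$ density, $\varphi=\varphi_1$, and $\Phi$ the standard normal distribution function.

### A.1 Preliminaries

The right side of (1) is a monotone contraction that preserves convexity in $p$. So $V$ is convex in $p$, and $\pi\le V\le V_0$, since $V_0$ is a supersolution. In particular $V=\pi$ near $p=0$ and $p=1$, and $V$ is Lipschitz uniformly in $\rho,h$.

By convexity, $\mathcal E$ is a subinterval of $\mathcal E_0$ that contains the kink of $\pi$ whenever it is nonempty. On $\mathcal E$, optimal sizes exist and lie in $(0,\max\pi/a]$. So all estimates below concern bounded log-odds and bounded sizes.

The transition density of $X$ is

$$q_t(x,y)=e^{-t/8}\,\frac{\cosh(y/2)}{\cosh(x/2)}\,\varphi_t(y-x).$$

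On bounded sets it is within a factor $K$ of $\varphi_t(y-x)$. For a measure $\nu$, write $P_t\nu(x)=\int q_t(x,y)\,\nu(dy)$.

Put $e_t(y)=\Pr_y(X_t\notin\mathcal E)$. The *waste* of an experiment is $W_y(s)=\int_0^se_t(y)\,dt$. The drift of $X$ is at most $1/2$ in absolute value. So Gaussian tail bounds give, for bounded $\delta$ and any $\eta>0$,

$$\Pr\nolimits_y\Big(\max_{u\le t}|X_u-y|\ge\delta\Big)\le Ke^{-\delta^2/2t},\qquad e_t(y)\ge K_\eta^{-1}e^{-(1+\eta)d(y)^2/2t}.\tag{5}$$

Integrating, and using only times near $s$ for the lower bound,

$$K_\eta^{-1}s\,e^{-(1+\eta)d(y)^2/2s}\le W_y(s)\le Ks\,e^{-d(y)^2/2s}.\tag{6}$$

Hence for fixed $u>0$, as $\Lambda(y)\to\infty$,

$$W_y(uZ(y))=\rho\exp\{(1-1/u+o(1))\Lambda(y)\}.\tag{7}$$

Assume that $\mathcal E$ is nonempty. By convexity, the distribution $\mu=\mathcal LV$ in the variable $x$ is a finite positive measure, carried by the closure $\bar{\mathcal E}$. The Kolmogorov equations give $\partial_sP_sV=\mathcal LP_sV=P_s\mu$. So an optimal size $s$ at $y$ obeys the first order condition $P_s\mu(y)=C'(s)$.

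Let $a'=a/(1+\rho)$, and define the *excess curvature* $\nu=\mu-a'\mathbf 1_{\mathcal E}\,dx$.

**Claim 1.** *The measure $\nu$ is positive. For all $y$ and $s$,*

$$\int_0^sP_t\nu(y)\,dt\le\rho\,[V(y)+\beta(s/h)+a's]+a'W_y(s),\tag{8}$$

*with equality if $y\in\mathcal E$ and $s$ is optimal at $y$. For $y\in\bar{\mathcal E}$ and $0<\delta^2\le\min(h,1)$,*

$$\nu[y-\delta,y+\delta]\le K\delta\,\big(\rho/\delta^2+e^{-d(y)^2/2\delta^2}\big).\tag{9}$$

*Proof:* At almost every $y\in\mathcal E$, the function $V$ has a second order Taylor expansion, and $\mathcal LV(y)$ is the density of the absolutely continuous part of $\mu$. Let $s$ be optimal at such a $y$. The smooth function $(P_sV-C(s))/(1+\rho)$ lies below $V$ and touches it at $y$. Therefore

$$(1+\rho)\mathcal LV(y)\ge P_s\mu(y)=C'(s)\ge a .$$

The singular part of $\mu$ is positive, so $\nu\ge0$.

Next, (8) rearranges the Bellman inequality $P_sV-V\le\rho V+C(s)$, using $a-a'=\rho a'$. For (9), take $s=\delta^2$ in (8) and use (6), noting that $\int_0^{\delta^2}q_t(y,y')\,dt\ge\delta/K$ when $|y'-y|\le\delta$. ∎

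### A.2 An A Priori Bound

Fix $x\in\mathcal E$, and write $d,\Lambda,Z,S,W$ for their values at $x$. Split $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to $\{y:d(y)\ge d/25\}$.

**Claim 2.** *For large $\Lambda$, uniformly in $\rho,h,x$:*

*(a) Every interval of length $\sqrt S$ has $\nu_1$-mass at most $K\rho/\sqrt S$.*

*(b) If $s=O(S)$ and $W(s)=O(\rho)$ as $\Lambda\to\infty$, then $\int_0^sP_t\nu_2(x)\,dt=o(\rho)$.*

*(c) Any optimal size $s$ at $x$ has $s\le KS$ and $W(s)\le K\rho$.*

*Proof of (a):* Apply (9) with $\delta^2=\min\{h,(d/25)^2/4\Lambda\}$. This is within a factor $K$ of $S$, because $f(V)$ is bounded above and away from zero. When $d(y)\ge d/25$, the exponential term in (9) is at most $e^{-2\Lambda}\le\rho/\delta^2$.

*Proof of (b):* Now apply (9) with $\delta^2=\min\{h,d^2e^{-2\Lambda/3}\}$, at the points of $\bar{\mathcal E}$ lying $j\delta$ from a threshold, for $0\le j\le d/(25\delta)$. Summing over $j$,

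$$\nu_2(\mathbb R)\le Kd\,(\rho/h+e^{-\Lambda/3}).$$

This mass lies at least $0.96\,d$ from $x$. With $\omega=d^2/2t$, it follows that

$$P_t\nu_2(x)\le K(\rho/h+e^{-\Lambda/3})\,e^{-0.9\omega}.$$

Here $\rho/h\le K\rho/S$. The weighted mean inequality and (5) give

$$e^{-\Lambda/4-0.9\omega}=(e^{-\Lambda})^{1/4}(e^{-1.2\omega})^{3/4}\le e^{-\Lambda}+e^{-1.2\omega}\le K(\rho/S+e_t(x)).$$

Integrating over $t$ yields

$$\int_0^sP_t\nu_2(x)\,dt\le K\frac{\rho s}S\big(e^{-0.45d^2/s}+e^{-\Lambda/12}\big)+Ke^{-\Lambda/12}W(s).\tag{10}$$

This proves (b), since $d^2/S\ge2\Lambda$.

*Proof of (c):* By (a), $\int_0^sP_t\nu_1(x)\,dt\le K\rho(1+s/S)$. Combine this with (10) and equality in (8). For large $\Lambda$, the last term of (10) can be absorbed, leaving

$$\rho\beta(s/h)+W(s)\le K\rho\,(1+s/S).\tag{11}$$

If $S=hf(V)$, then $s\le KS$, because $\beta$ is superlinear. If $S=Z$ and $s\ge2Z$, then (6) gives $W(s)\ge se^{-3\Lambda/4}/K$. But the right side of (11) is then at most $Ks\Lambda e^{-\Lambda}$, a contradiction for large $\Lambda$. So $s\le KS$ in both cases, and (11) gives $W(s)\le K\rho$. ∎

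### A.3 Proof of Proposition 1

Take any sequence of $(\rho,h,x)$ with $\Lambda\to\infty$, and any optimal sizes $s$ at $x$. It suffices to find a subsequence along which $s/S\to1$. Note that $S\to0$.

*Step 1: The Limit Cost.* Along a subsequence,

$$V(x)\to w>0,\qquad S/h\to\kappa\in[0,f(w)],\qquad Z/S\to\bar u\in[1,\infty].$$

By (4), either $\kappa=f(w)$ or $\bar u=1$. Put $k(u)=w+\beta(\kappa u)$ and $\lambda=k(1)$. The derivative of $k(u)/u$ has the sign of $g(\kappa u)-w$. So in either case, for finite $u\in[0,\bar u]$,

$$k(u)\ge\lambda u,\quad\text{with equality only at }u=1.\tag{12}$$

*Step 2: The Limit Gain.* Change variables by $y=x+z\sqrt S$, and multiply $\nu$ by $\sqrt S/\rho$. By Claim 2(a), along a further subsequence these measures converge vaguely to a measure $\hat\nu\ge0$, whose mass on unit intervals is bounded. Define

$$Q(z,u)=\int_0^u(\varphi_t*\hat\nu)(z)\,dt .$$

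Fix $z$, and let $y=x+z\sqrt S$. Since $|y-x|\le|z|d/\sqrt{2\Lambda}$, we have $V(y)\to w$, $\Lambda(y)\to\infty$, $Z(y)\sim Z$ and $S(y)\sim S$. Suppose that sizes $s'$ satisfy $s'/S\to u<\infty$ and $W_y(s')=O(\rho)$. Then

$$\rho^{-1}\int_0^{s'}P_t\nu(y)\,dt\to Q(z,u).$$

To see this, split $\nu$ as in Claim 2 at the point $y$. The part $\nu_2$ is negligible by (b). The part $\nu_1$ converges by (a), because $q_t/\varphi_t\to1$ on the rescaled compact sets, and the kernel $\int_0^u\varphi_t\,dt$ is jointly continuous with Gaussian tails.

For $u<\bar u$, (7) gives $W_y(uS)=o(\rho)$. So (8), and then continuity in $u$, yield

$$Q(z,u)\le k(u)\quad\text{for all }z\text{ and all finite }u\le\bar u.\tag{13}$$

Next take optimal sizes at $y$. By Claim 2(c) and (7), their ratios to $S$ have a finite limit point $u(z)\le\bar u$. Equality in (8) and $W_y\ge0$ give $Q(z,u(z))\ge k(u(z))$. Thus

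$$Q(z,u(z))=k(u(z)),\tag{14}$$

and $u(z)>0$ because $k(0)>0$. At $z=0$, use the given sizes $s$.

*Step 3: The Limit Curvature Is Constant.* Let $\Psi$ be a convex function with $\Psi''=2\hat\nu$. It grows at most quadratically, and $Q(\cdot,u)=\varphi_u*\Psi-\Psi$. Let $m$ be the density of the absolutely continuous part of $\hat\nu$, and $m_0$ its essential infimum.

At almost every $z$, the function $\Psi$ has a second order expansion with second derivative $2m(z)$. Fix such a $z$, and put $u=u(z)$. By (13) and (14), $Q(\cdot,u)$ is maximal at $z$. The second order condition is

$$(\varphi_u*\hat\nu)(z)\le m(z).$$

The measure $\tilde\nu=\hat\nu-m_0\,dz$ is positive, and $\varphi_t\le\sqrt{u/t}\,\varphi_u$ for $t\le u$. So by (12) and (14),

$$u(\lambda-m_0)\le\int_0^u(\varphi_t*\tilde\nu)(z)\,dt\le2u\,(\varphi_u*\tilde\nu)(z)\le2u\,(m(z)-m_0).$$

Divide by $u$ and take the essential infimum over $z$. This gives $\lambda\le m_0$, so $\hat\nu\ge\lambda\,dz$. But $Q(0,1)\le\lambda$ by (13), and the kernel is strictly positive. Hence $\hat\nu=\lambda\,dz$.

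*Step 4: The Size.* Now (14) reads $\lambda u(0)=k(u(0))$. By (12), $u(0)=1$. ∎

## B. LIMIT SCHEDULES AND THRESHOLD BEHAVIOR

Let $h\ge\rho$ and $\rho\to0$. Then $\mathcal E$ is eventually nonempty: at the kink of $\pi$, size $\rho$ gains at least $\sqrt\rho/K$, while cost and interest are at most $K\rho$.

Apply (9) with $\delta^2=\rho$. Then apply it with $\delta^2=\min\{h,\rho^{2/3}\}$, and sum over grids of mesh $\delta$ running inward from the thresholds. The results are

$$\mu(J)\le K\sqrt\rho\ \text{ for intervals }J\text{ of length }\sqrt\rho,\qquad\nu(\mathbb R)\le K(\rho/h+\rho^{1/3}).\tag{15}$$

### B.1 Proof of Proposition 2

Along a subsequence, $V$ converges uniformly to some $V_\infty\ge\pi$, and the thresholds converge to the endpoints of an interval $I$. Outside $I$, we have $V_\infty=\pi$. By (15), $\mathcal LV_\infty$ has a bounded density. So $V_\infty$ is $C^1$, and the kink of $\pi$ is interior to $I$.

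In case (b), $\nu(\mathbb R)\to0$, and so $\mathcal LV_\infty=a$ on $I$.

In case (a), Step 3 of §A.3 applies to every sequence of points in a compact subset of the interior of $I$. There $S=\rho f(V)$ eventually, and $\lambda/f(w)=\xi(w)$. Hence

$$\nu[x,x+\sqrt\rho)/\sqrt\rho-\xi(V(x))\to0$$

uniformly on that subset. So $\mathcal LV_\infty=a+\xi(V_\infty)$ on $I$.

In either case, $V_\infty$ solves a free boundary problem $\mathcal Lu=F(u)$, with $F$ positive and nondecreasing. Suppose that $u_1,u_2\ge\pi$ are two $C^1$ solutions. Where $u_1>u_2$, we have $\mathcal Lu_1=F(u_1)\ge\mathcal Lu_2$ almost everywhere. So on each component of that set, $u_1-u_2$ is convex in $p$ and vanishes at the endpoints. This is impossible, and by symmetry $u_1=u_2$. The interval is also determined, as the support of $\mathcal Lu$.

The values and thresholds therefore converge along the whole sequence, to the stated limits. Proposition 1 then gives the schedules, since $\Lambda\sim\log(1/\rho)$ on compact subsets of the limit interval. ∎

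### B.2 Proof of Proposition 3

*Step 1: Scales.* By (15), $P_sV-V\le K(\sqrt{\rho s}+s)$. At $x$ this gain equals $C(s)+\rho V(x)\ge\rho\min\pi$. So $s\ge\rho/K$, and $d(x)=o(\sqrt s)$.

Thus $W_x(s)\ge s/K$ by (6). Equality in (8), together with (15), gives

$$\rho\beta(s/h)+s\le K(\rho/h+\rho^{1/3}).$$

Suppose that $s$ stays away from zero along a subsequence. Then $\rho/h$ does too, so that $h\to0$ while $h\beta(s/h)$ stays bounded. This contradicts superlinearity. Hence $s\to0$.

*Step 2: Rescaling.* Let $D=C(s)+\rho V(x)$. Measure distance inward from the threshold nearest $x$, in units of $\sqrt s$, and multiply $\mu$ by $\sqrt s/D$.

At every $y$, we have $P_sV(y)-V(y)\le C(s)+\rho V(y)$. The right side is at most $KD$ everywhere, and is $(1+o(1))D$ within $O(\sqrt s)$ of $x$. As in (9), the rescaled measures therefore have bounded mass on unit intervals. Along a subsequence, they converge vaguely to a measure $\hat\mu$ on $[0,\infty)$. Put

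$$\psi(z)=\int_0^1\varphi_t(z)\,dt=2\int_{|z|}^\infty\Phi(-u)\,du .$$

In the limit, the Bellman inequality, the Bellman equality at $x$, and the first order condition at $x$ become

$$\psi*\hat\mu\le1,\qquad(\psi*\hat\mu)(0)=1,\qquad sC'(s)/D\to\int\varphi\,d\hat\mu.$$

Since $\psi\le2\varphi$, we get $\int\varphi\,d\hat\mu\ge1/2$.

*Step 3: The Upper Bound.* The function $\psi$ is log-concave on $[0,\infty)$, being the tail integral of a log-concave function. So $\psi(z+z')\psi(0)\le\psi(z)\psi(z')$ for $z,z'\ge0$. Because $\hat\mu$ lives on $[0,\infty)$, it follows that

$$(\psi*\hat\mu)(z)\le\psi(z)/\psi(0)\quad\text{for }z\le0.$$

Let $t_0=(\sqrt5-1)/2$, so that $t_0(1+t_0)=1$. Then

$$B:=\int_{t_0}^{1+t_0}t^{-1/2}dt=\int_{t_0}^{1+t_0}t^{-3/2}dt=\frac2{\sqrt{2+\sqrt5}}.$$

By Jensen's inequality for the probability density $t^{-1/2}/B$,

$$(\varphi_{t_0}*\psi)(z)=\int_{t_0}^{1+t_0}\varphi_t(z)\,dt\ge B\varphi(z),$$

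with equality at $z=0$. Now integrate $\psi*\hat\mu$ against $\varphi_{t_0}$, bounding it by $1$ for $z>0$ and by $\psi/\psi(0)$ for $z\le0$. As $\psi(0)=2\varphi(0)$,

$$B\int\varphi\,d\hat\mu\le\frac12+\frac{(\varphi_{t_0}*\psi)(0)}{2\psi(0)}=\frac12+\frac B4 .$$

So $\int\varphi\,d\hat\mu\le1/(2B)+1/4=\theta$. ∎

## C. LINEAR COSTS

In this appendix, $d$ and $W$ refer to Wald's interval $\mathcal E_0$. Bounds (5) and (6) still hold. Constants may also depend on the auxiliary functions chosen below.

Smooth pasting gives $d^2/K\le V_0-\pi\le Kd^2$. Also $P_sV_0-V_0=as-aW(s)$. So any policy with $\mathbb ET<\infty$ has regret

$$R=\mathbb E\Big[\sum_{k<T}aW_{x_k}(s_k)+(V_0-\pi)(x_T)\Big].\tag{16}$$

### C.1 A Small Charge per Stage

Let $w$ be continuous, bounded, and bounded below by a positive constant. Let $J(\varepsilon,w)$ be the infimum of $R+\varepsilon\,\mathbb E\sum_{k<T}w(x_k)$ over policies that start at $x\in\mathcal E_0$.

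**Claim 3.** *As $\varepsilon\to0$, $\ J(\varepsilon,w)\sim\varepsilon\log^2(1/\varepsilon)\,\mathbb E_xw(X_\tau)$.*

*Proof:* Put $\ell=\log(1/\varepsilon)$. Define $\Lambda$ and $Z$ with $\varepsilon$ in place of $\rho$, so that (7) holds with the same substitution.

*Step 1: A Potential.* Let $F=(w/Z)\mathbf 1\{\Lambda\ge2\sqrt\ell\}$. Define $U(y)=\mathbb E_y\int_0^\tau F(X_t)\,dt$ on $\mathcal E_0$, and $U=0$ elsewhere.

If $\mathcal E_0$ is $(p_-,p_+)$ in beliefs, the expected occupation measure before $\tau$, starting from $p$, is

$$\frac{(p\wedge p'-p_-)(p_+-p\vee p')}{p_+-p_-}\cdot\frac{2\,dp'}{p'^2(1-p')^2}.$$

Its density in log-odds is at most $Kd(y)$, for every starting point. For the fixed start $x$, the density near a threshold is $(2+o(1))\,d(y)$ times the chance of exiting there. Since $2d\cdot(2\Lambda/d^2)$ is the derivative of $\Lambda^2$ with respect to $d$, we obtain

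$$\sup U\le K\ell^2,\qquad U(x)\sim\ell^2\,\mathbb E_xw(X_\tau).\tag{17}$$

*Step 2: One Experiment.* Suppose that $\Lambda(y)\ge\sqrt\ell$ and $s\le2Z(y)$. Let $\sigma$ be the first time that $X$ has moved $d(y)\Lambda(y)^{-1/4}$ from $y$. By (5), $\Pr(\sigma<s)=o(\ell^{-2})$. By the strong Markov property and (17),

$$U(y)-P_sU(y)=\mathbb E_y\int_0^{s\wedge\sigma}F(X_t)\,dt+o(1).$$

Before $\sigma$, the ratio $w/Z$ changes only by a factor $1+o(1)$. So uniformly,

$$U(y)-P_sU(y)\le w(y)\,s/Z(y)+o(1),\tag{18}$$

with equality if $\Lambda(y)\ge3\sqrt\ell$.

*Step 3: Upper Bound.* Choose size $Z$ while $\Lambda\ge3\sqrt\ell$, and otherwise stop. Summing the equality in (18) shows that $\mathbb ET<\infty$ and $\mathbb E\sum_{k<T}w(x_k)\le(1+o(1))U(x)$. Each stage wastes at most $K\varepsilon$, by (6). So (16) gives $R\le K\varepsilon e^{3\sqrt\ell}$.

Now run this policy with a parameter $\varepsilon'=e^{-\ell'}$ in place of $\varepsilon$, chosen so that $\varepsilon'e^{3\sqrt{\ell'}}=\varepsilon$. Then $\ell'\sim\ell$ and $R\le K\varepsilon$. The upper bound follows from (17).

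*Step 4: Lower Bound.* Fix $\eta\in(0,1)$. I claim that for small $\varepsilon$, and all $y$ and $s$,

$$U(y)-P_sU(y)\le(1+2\eta)w(y)+aW_y(s)/\varepsilon,\qquad\varepsilon U\le V_0-\pi+\varepsilon.\tag{19}$$

For the first inequality, by (17) we may assume that $y\in\mathcal E_0$ and $W_y(s)\le K\varepsilon\ell^2$. There are two cases.

- If $\Lambda(y)\ge\sqrt\ell$, then (7) forces $s\le(1+\eta)Z(y)$, and (18) applies.
- If $\Lambda(y)<\sqrt\ell$, then (6) forces $s\le\varepsilon e^{\sqrt\ell}$. The support of $F$ is at least $\sqrt\varepsilon\,e^{\sqrt\ell}/2$ away. By (5), it is reached by time $s$ with chance $o(\ell^{-2})$. So $U(y)-P_sU(y)\le o(1)$.

The second inequality follows from (17) where $d^2\ge\varepsilon\ell^3$. Elsewhere, the belief martingale reaches the support of $F$ before $\tau$ with chance at most $K\ell^{3/2}e^{-\sqrt\ell}$, and so $U\le1$.

Finally, sum (19) along any policy with $\mathbb ET<\infty$, and use (16):

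$$\varepsilon U(x)\le(1+2\eta)\,\varepsilon\,\mathbb E\sum_{k<T}w(x_k)+R+\varepsilon .$$

Apply (17) and let $\eta\to0$. ∎

### C.2 Proof of Proposition 4

By (1), $V\ge P_sV-as-\rho V$ and $V\ge\pi$. An optimal policy attains equality in the first while it experiments, and in the second when it stops. Summing shows that it has $\mathbb ET<\infty$, that $V_0(x)-V(x)=J(\rho,V)$, and that it attains this infimum.

By Proposition 2(b), $V\to V_0$ uniformly. Also $J$ is monotone in $w$, and $V_0(X_\tau)=\pi(X_\tau)$. So for any constant $t$ with $|t|<\min\pi$, Claim 3 gives

$$J(\rho,V+t)=\big(\mathbb E_x\pi(X_\tau)+t+o(1)\big)\,\rho\log^2(1/\rho).$$

The case $t=0$ is the formula for the value. The optimal policy is feasible for every $t$, and so $J(\rho,V+t)\le J(\rho,V)+t\rho\,\mathbb ET$. Taking $t$ of each sign yields $\mathbb ET\sim\log^2(1/\rho)$. ∎

### C.3 Proof of Proposition 5

*Proof of (a):* Use Claim 3 with $w=1$, and fix a small $\eta>0$. If $(1+\eta)\ell^2=N$, some policy has $R+\varepsilon\mathbb ET\le\varepsilon N$. It thus has $\mathbb ET\le N$ and $R\le\varepsilon N$. If instead $(1-2\eta)\ell^2=N$, every policy with $\mathbb ET\le N$ has $R\ge(1-\eta)\varepsilon\ell^2-\varepsilon N=\eta\varepsilon\ell^2$. Since $\varepsilon=e^{-\ell}$, letting $\eta\to0$ proves (a).

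*Proof of (b), Upper Bound:* With $j\ge1$ stages left, stop if $y\notin\mathcal E_0$. Otherwise choose $s=d(y)^2/2\lambda_j$, where $\lambda_j=\sqrt{j/8}$.

Let $\chi(y)=\sqrt{d(y)}/\cosh(y/2)$, and let $\zeta$ be standard normal. A move of $z$ away from the nearest threshold leaves $d$ at most $(d(y)+z)^+$. So the formula for $q_s$ gives $P_s\chi(y)\le\gamma_j\chi(y)$, where

$$\gamma_j=\mathbb E\sqrt{(1+\zeta/\sqrt{2\lambda_j})^+}=1-\frac{1+o(1)}{16\lambda_j}.$$

Hence $\Gamma_j=\gamma_1\cdots\gamma_j=e^{-(1+o(1))\lambda_j}$, with $\Gamma_0=1$. With $j$ stages left, the expectation of $\chi$ is at most $\chi(x)\Gamma_N/\Gamma_j$. By (6), that stage wastes at most $K\chi e^{-\lambda_j}$. At the deadline, $V_0-\pi\le K\chi$. So (16) gives

$$R\le K\,\Gamma_N\sum_{j=0}^Ne^{-\lambda_j}/\Gamma_j=e^{-(1+o(1))\lambda_N}.$$

*Proof of (b), Lower Bound:* By (16), the least regret with $j$ stages satisfies

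$$R_0=V_0-\pi,\qquad R_{j+1}=\min\Big\{R_0,\ \inf_s\,[aW(s)+P_sR_j]\Big\}.$$

*Step 1: A Test Function.* Fix $\eta\in(0,1)$. Choose a smooth $b$ on $\mathcal E_0$ with $0<b\le(1/8+\eta)/d^2$, and equality near the thresholds. Let $\chi_0$ solve $\mathcal L\chi_0=-b\chi_0$ with $\chi_0(x)=1$. Then $u=\chi_0\cosh(y/2)$ solves $u''=-(2b-1/4)u$.

Near the thresholds, $2b-1/4\ge(1/4+\eta)/d^2$. By Sturm comparison with $\sqrt d\,\sin(\sqrt\eta\log d)$, the function $\chi_0$ has simple zeros in $\mathcal E_0$ on both sides of $x$. So for small $\delta>0$, the component $I$ of $\{\chi_0+\delta>0\}$ that contains $x$ has compact closure in $\mathcal E_0$, and $\chi_0'\ne0$ at its ends.

Extend $\chi_0+\delta$ from $I$ to a smooth function $\chi_1$ that is nonpositive off $I$ and constant far away. On $I$, we have $\mathcal L\chi_1=-b\chi_1+b\delta$, and $b\delta$ is bounded away from zero. Also $P_s\chi_1=\chi_1+s\mathcal L\chi_1+O(s^2)$ uniformly. Hence for all small $s$,

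$$P_s(\chi_1^+)\ge(1-bs)\,\chi_1\quad\text{on }I.\tag{20}$$

*Step 2: Induction.* Take $\alpha_0$ large, and set $\alpha_{j+1}=\alpha_j+(1+18\eta)/(16\alpha_j)$. I claim that $R_j\ge e^{-\alpha_j}\chi_1^+$. This holds for $j=0$, because $R_0$ is bounded away from zero on $I$. For the same reason, the stopping option always satisfies the bound.

For the inductive step, take $y\in I$ and put $s_j=(1+\eta)d(y)^2/2\alpha_j$.

- If $s\ge s_j$, then (6), with $\eta/2$ in place of $\eta$, gives $aW_y(s)\ge aW_y(s_j)\ge e^{-\alpha_j}\sup\chi_1$.
- If $s<s_j$, then $b(y)s\le(1+17\eta)/(16\alpha_j)$. So (20) gives $P_sR_j(y)\ge e^{-\alpha_{j+1}}\chi_1(y)$.

This proves the claim. Finally, $\chi_1(x)>0$ and $\alpha_N^2\sim(1+18\eta)N/8$. Let $\eta\to0$. ∎
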